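# Nonparanormal Graphical Models under Small Noise of Unknown Law: Oracle Rates up to Attenuation, and Tests for Differential Gene Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nonparanormal methods for gene networks treat each measurement as an exact monotone function of a latent Gaussian variable. Read counts are not of this form, and their noise differs between genes and between classes. We study noise that is independent across genes, has an unknown law, and has size at most $n^{-\delta}$ on the latent scale, where $\delta>0$ is fixed but arbitrarily small. We prove that such noise costs one number per gene. For every correlation matrix with off-diagonal entries bounded away from $\pm1$, all latent correlations can be estimated at the oracle rate $\sqrt{\log p/n}$, up to gene-wise attenuation factors. We then construct a test for differential edges. It controls the false discovery rate in finite samples when the precision matrices have bounded row sums and the differential network has bounded degree. Under a nondegeneracy condition on one network, it detects changes at the oracle rate, except possibly those polynomially smaller than the largest change. For Poisson counts with regular margins, any sequencing depth $s\ge n^\delta$ suffices. Without the degree bound, some changes of order $1/(s\log n)$ are undetectable at these depths. The procedures search over models, and we do not claim that they are fast.

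**Keywords:** gene regulatory network; nonparanormal graphical model; measurement error; sequencing depth; false discovery rate control

## 1. Background

A central task in genomics is to decide which gene–gene dependencies differ between two conditions. Liu (2017) [1] studied changes of partial correlations in Gaussian graphical models with false discovery rate (FDR) control. Zhang (2020) [2] proposed an extension to the nonparanormal model of Liu et al. (2009) [3], with the aim of analyzing RNA-seq counts as accurately as an oracle who sees the latent Gaussian data. That paper names dense and locally dense changes as a limitation, and asks for a way to test whether a change is sparse.

For exact nonparanormal data the oracle rate is well established. Liu et al. (2012) [4] and Xue and Zou (2012) [5] obtained it with rank correlations, and recent work obtains it with normal scores [6]. Fan et al. (2017) [7] allowed the latent variables to be thresholded. In all these models a measurement is a deterministic function of its latent variable. A read count is a random function of it, and the amount of noise depends on the expression level. Noise of size $h$ can move a correlation by order $h^2$. Once $h^2$ exceeds $n^{-1/2}$, a difference in expression or depth can therefore look like a differential edge.

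Existing treatments of noise assume more structure. Xiao et al. [8] estimate networks from Poisson counts when the transformation is known to be exponential. In the linear Gaussian model, noise multiplies each correlation by two gene-specific factors. This is the attenuation of Spearman (1904) [9], and Zahin et al. [10] describe its effect on graph recovery. Hu and Schennach (2008) [11] identify nonlinear models with unknown error laws using instruments and injectivity conditions. Small-noise expansions go back at least to Chesher (1991) [12], and Kitagawa et al. (2018) [13] applied them to rank correlations.

The closest work in method is that of Evdokimov and Zeleneev [14]. They let the noise shrink polynomially, treat finitely many of its moments as parameters, and obtain root-$n$ estimators. We borrow this starting point. Their theory assumes that the Jacobian of the corrected moment equations has full column rank. In our problem it does not, and its kernel changes with the correlation matrix.

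We show that, although the noise cannot be identified, the resulting ambiguity in the correlations has Spearman's product form to every order in $h$. This holds for all correlation matrices with entries bounded away from $\pm1$, with constants free of the dimension. To our knowledge, it is the first oracle rate of this kind with unknown transformations, an unknown noise law, and $h^2\gg n^{-1/2}$. The model is as follows, where $[x]=\max\{-1,\min(x,1)\}$.

**Definition 1.** A random vector $Y\in\mathbb R^p$ follows a *noisy nonparanormal model* with correlation matrix $\Sigma=(\sigma_{jl})$ and *resolution* $h>0$ if there is $X\sim N(0,\Sigma)$ such that:

1. Given $X$, the variables $Y_1,\dots,Y_p$ are independent, and the law of $Y_j$ depends only on $X_j$.
2. For each $j$ there is a nondecreasing function $f_j$ with
$$P\big(|f_j(Y_j)-[x]|\ge u\mid X_j=x\big)\le 2e^{-u/h}\qquad\text{for all }x\in\mathbb R,\ u>0.\tag{1}$$

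Every nonparanormal distribution satisfies this definition for every $h$. The noise may be discrete, biased and heteroscedastic, and its law need not be continuous in $x$. Because of the clipping, nothing has to be resolved within either tail. For example, the lowest 15% of the values of a gene may all be recorded as zero.

We write $\|A\|_\infty$ for the largest absolute entry of a matrix or vector, and $\|A\|_{\rm row}$ for the largest absolute row sum. With $\Sigma^{-1}=(\omega_{ij})$, the partial correlations are $\rho_{ij}=-\omega_{ij}/\sqrt{\omega_{ii}\omega_{jj}}$. We observe $n$ independent subjects from each of two classes. Each class has its own correlation matrix, transformations and noise laws. As in [1,2], we test
$$H_{0ij}:\ \Delta_{ij}=0,\qquad \Delta_{ij}=\rho^{(1)}_{ij}-\rho^{(2)}_{ij},\qquad 1\le i<j\le p .$$
The pairs with $\Delta_{ij}\ne0$ form the differential network.

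Section 2 states the main theorem and the test. Section 3 gives networks that satisfy the power condition, and Section 4 treats read counts. Section 5 discusses limitations. The theorems are proved in Appendices A–C.

## 2. Statistical Methods

### 2.1. Fitting the Bivariate Margins

Let $F_{jl}$ be the distribution function of $(Y_j,Y_l)$. We define the distance between two models as
$$\max_{j<l}\ \sup_{y,z}|F_{jl}(y,z)-F'_{jl}(y,z)|.$$
Kiefer (1961) [15] proved that there is an absolute constant $C_0\ge1$ such that every bivariate empirical distribution function satisfies $P(\sup|\hat F-F|>t)\le C_0e^{-nt^2}$. For $0<\alpha<1$, put
$$\varepsilon_n=\sqrt{\log(C_0p^2/\alpha)/n}.$$
A model *fits* a sample if its distance from the empirical distribution is at most $\varepsilon_n$. By a union bound, both true models fit their samples with probability at least $1-\alpha$. All guarantees for our procedures hold on this one event, so no measurable selection of fitted models is needed.

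### 2.2. Results for a Single Class

Our main result is a deterministic stability bound.

**Theorem 1.** *Let $K\ge2$ be an integer and let $0<b<1$. There are $h_0,C>0$, depending only on $K$ and $b$, with the following property. Consider two noisy nonparanormal models in any dimension $p\ge2$, both of resolution $h\le h_0$, with $|\sigma_{jl}|,|\sigma'_{jl}|\le b$ for $j\ne l$. If their distance is at most $\varepsilon$, there are numbers $a_1,\dots,a_p$ such that*
$$\max_j|a_j-1|\le Ch^2,\qquad \max_{j\neq l}|\sigma'_{jl}-a_ja_l\sigma_{jl}|\le C(\varepsilon+h^K).\tag{2}$$

Two models that fit the same sample are within distance $2\varepsilon_n$. Taking $K\ge\max\{2,1/(2\delta)\}$ gives the following.

**Corollary 1.** *Fix $\delta>0$ and $0<b<1$. Suppose the true model has resolution $h\le n^{-\delta}$ and off-diagonal correlations bounded by $b$ in absolute value. Let $\hat\Sigma$ come from any model with these two properties that fits the sample. For $n\ge n_0(\delta,b)$, with probability at least $1-\alpha$, there are random factors $a_j=1+O(h^2)$ such that*
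$$\max_{j\ne l}|\hat\sigma_{jl}-a_ja_l\sigma_{jl}|\le C(\delta,b)\sqrt{\frac{\log(p/\alpha)}{n}}.\tag{3}$$

No sparsity is assumed, and the correlations may be zero or arbitrarily weak. The factors cancel from ratios such as $\sigma_{12}\sigma_{34}/(\sigma_{13}\sigma_{24})$. These ratios are thus estimated at the oracle rate whenever the denominator is bounded away from zero.

Neither the size of the factors nor the rate can be improved.

- **The factors.** Let $Y_j=X_j+\sqrt{v_j}\,\zeta_j$, with independent standard normal $\zeta_j$ and $v_j\le h^2$. This model has resolution $h$. Its law equals that of a noiseless model with correlations $\sigma_{jl}/\sqrt{(1+v_j)(1+v_l)}$.
- **The rate.** Take noiseless data and $\log p\le n$. Compare $\Sigma=I$ with the uniform mixture that puts correlation $r=\sqrt{\log p/(4n)}$ on one of $\lfloor p/2\rfloor$ disjoint pairs. The standard second-moment calculation gives the $\chi^2$ divergence $\{(1-r^2)^{-n}-1\}/\lfloor p/2\rfloor\le\sqrt p/\lfloor p/2\rfloor$, which tends to zero as $p\to\infty$.

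The proof of Theorem 1 compares the two noise laws without identifying either one. On a fixed grid of quantiles, the noise of a gene acts as a differential operator with arbitrary coefficients. We show that agreement of the bivariate margins forces the two operators to differ by a factor with polynomial coefficients. This holds to exactly the accuracy at which each partner gene can see the difference. The factor is constructed without reference to the partner, and its action on Hermite polynomials gives $a_j$.

### 2.3. Multiple Testing Procedure for FDR Control

For $M\ge2$ and $d\ge1$, let $\mathcal P(h,M,d)$ be the class of pairs of models of resolution $h$ for which both precision matrices satisfy $\|\Sigma^{-1}\|_{\rm row}\le M$ and the differential network has maximum degree at most $d$. The procedure has two steps:

1. Collect all pairs in $\mathcal P(h,M,d)$ whose members fit the respective samples.
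2. Reject $H_{0ij}$ if the collection is nonempty and every pair in it has a nonzero change at $(i,j)$.

For power, attenuation must be unable to imitate a sparse change. Let $\Theta=(\theta_{il})$ be the precision matrix of class 1, rescaled to have unit diagonal. Call gene $j$ *isolated* if $\theta_{jl}=0$ for all $l\ne j$. For $u\in\mathbb R^p$, $U={\rm diag}(u)$ and $i\ne l$, put
$$\mathcal L(u)_{il}=(\Theta U\Theta)_{il}-\tfrac12\theta_{il}\{(\Theta U\Theta)_{ii}+(\Theta U\Theta)_{ll}\}.$$
This is the first-order change in $\rho_{il}$ when $U$ is added to the covariance matrix $\Theta^{-1}$.

**Condition 1.** For some $\kappa>0$, every $u$ vanishing on the isolated genes and every graph $G$ of maximum degree at most $2d$ satisfy
$$\max_{i\ne l,\ (i,l)\notin G}|\mathcal L(u)_{il}|\ge\kappa\|u\|_\infty .$$

**Theorem 2.** *Suppose the true pair of models belongs to $\mathcal P(h,M,d)$.*

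*(a) For all $n$, $p$ and $h$, the probability of any false rejection is at most $\alpha$. In particular, ${\rm FDR}\le\alpha$.*

*(b) Let $K\ge2$. If Condition 1 holds and $h\le h_0(K,M,\kappa)$, then with probability at least $1-\alpha$ the procedure rejects every $H_{0ij}$ with*
$$|\Delta_{ij}|>C(K,M,\kappa)\big(\varepsilon_n+h^K+h^2\|\Delta\|_\infty\big).\tag{4}$$

For $h\le n^{-\delta}$ and $K\ge1/(2\delta)$, the first two terms give the oracle rate. The last term affects only changes that are smaller than the largest one by a factor of order $h^2$. In particular, suppose all nonzero changes are of the same order and exceed a large multiple of $\sqrt{\log(p/\alpha)/n}$. Then for large $n$ the differential network is recovered exactly with probability at least $1-\alpha$.

## 3. Network Examples

Condition 1 holds, with $\kappa$ independent of $p$, for two quite different kinds of network.

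- **Locally tree-like networks.** Suppose each non-isolated gene $j$ has $2d+2$ neighbors $i$ with $|\theta_{ij}|\ge\sqrt\kappa$, no two of which are adjacent or have a second common neighbor. Choose $j$ with $|u_j|=\|u\|_\infty>0$. Two of these neighbors, $i$ and $l$, are not joined in $G$, and $\mathcal L(u)_{il}=u_j\theta_{ij}\theta_{jl}$.

- **Generic dense modules.** Consider a block of $m\ge4d+3$ genes. If all its off-diagonal entries equal a small $t\ne0$, then $\mathcal L(u)_{il}=t(u_i+u_l)/2+O_m(t^2\|u\|_\infty)$. The complement of $G$ in the block has minimum degree above $m/2$, so each vertex lies in one of its triangles. Hence $u\mapsto(\mathcal L(u)_{il})_{(i,l)\notin G}$ is injective. Failure of injectivity is the vanishing of a polynomial in the entries of the block, and there are finitely many $G$. Condition 1 therefore holds for almost every block of size $m$. It also holds for any block-diagonal matrix made of isolated genes and copies of finitely many such blocks.

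## 4. Application to Read Counts

Let $X\sim N(0,\Sigma)$ and, independently given $X$,
$$Y_j\sim{\rm Poisson}\big(s\,g_j(X_j)\big).\tag{5}$$
Here $s\ge1$ is the sequencing depth. The unknown margins $g_j$ belong to the class $\mathcal G(L)$ of nonnegative nondecreasing functions with
$$g(1)\le L,\qquad g(x')-g(x)\ge(x'-x)/L\quad\text{for }-1\le x<x'\le1 .$$
For suitable $L$, this covers Poisson log-normal and negative binomial counts. Known unequal library sizes can be reduced to (5) by binomial thinning.

Appendix C shows that model (5) has resolution $h=C_L/\sqrt s$. Corollary 1 therefore gives the oracle rate up to attenuation at any depth $s\ge n^\delta$. Under the assumptions of Theorem 2(b), the detection threshold at these depths is of order
$$\sqrt{\frac{\log(p/\alpha)}n}+\frac{\|\Delta\|_\infty}{s}.$$

One might hope that knowing the Poisson law removes the attenuation. The next theorem shows that it can gain at most a factor $\log n$.

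**Theorem 3.** *Fix $\delta>0$, $M\ge2$ and $L\ge20$. There are $c,n_0>0$ such that the following holds for $n\ge n_0$, $s\ge n^\delta$ and $0<v\le c/(s\log n)$. Take any correlation matrix with $\|\Sigma^{-1}\|_{\rm row}\le M$ and any gene $j$. Form $\tilde\Sigma$ by dividing the off-diagonal entries in row and column $j$ by $\sqrt{1+v}$. Then*
$$|\rho_{jl}-\tilde\rho_{jl}|\ge\tfrac14v\,|\rho_{jl}|(1-\rho_{jl}^2)\qquad\text{for all }l\ne j.\tag{6}$$
*Nevertheless, there are two sets of margins in $\mathcal G(L)$ for which samples of size $n$ from (5), under $\Sigma$ and $\tilde\Sigma$ respectively, are within total variation distance $1/n$.*

Consider any procedure with ${\rm FDR}\le\alpha$ whenever both classes have matrix $\Sigma$ and margins in $\mathcal G(L)$. In that case every rejection is false, so the procedure rejects anything with probability at most $\alpha$. By Theorem 3, it rejects anything with probability at most $\alpha+1/n$ for the pair $(\Sigma,\tilde\Sigma)$ with suitable margins.

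If $\rho_{jl}$ is fixed and nonzero, the missed change has order $1/(s\log n)$. This exceeds the oracle rate when $s\ll\sqrt{n/\log p}/\log n$. The conclusion applies to the networks of Section 3, so the degree bound in Theorem 2 cannot be dropped. It also limits the sparsity test requested in [2]: at this scale, counts cannot distinguish no change from a change on every edge of a gene.

## 5. Discussion

Our results have three main limitations. First, they describe what is statistically possible. The proof uses only finitely many quantiles of each gene, but we have no polynomial-time method for fitting the models. The test also needs upper bounds for $h$, $M$ and $d$. It controls the FDR through the familywise error rate, which is conservative.

Second, the constants depend on $K$, and hence on $\delta$. Theorem 1 applies to a fixed small $h$, but the term $h^K$ then remains. We do not obtain the oracle rate at bounded depth, which is the regime of many single-cell experiments.

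Third, the noise must be independent across genes. An unknown library size shared by all genes of a subject is not covered.

## 6. Conclusions

When the latent correlations are bounded away from $\pm1$, independent noise of polynomially small size leaves them estimable at the oracle rate up to $p$ attenuation factors, whatever the noise law. Under the row-sum bound and Condition 1, these factors cannot imitate a bounded-degree change. Such changes can then be detected from counts at any polynomial depth, down to the threshold (4). Changes that coincide with attenuation can require a depth close to $\sqrt n$.

## Appendix A. Proof of Theorem 1

Throughout, implied constants depend only on $K$ and $b$, the resolution $h$ is sufficiently small, and $\varepsilon_*=\varepsilon+h^K$.

### A.1. Notation

Let $\phi_\sigma$ and $\Phi_\sigma$ be the standard bivariate normal density and distribution function with correlation $\sigma$. Let $H_0,H_1,\dots$ be the orthonormal Hermite polynomials. Mehler's formula and the identity $\partial_\sigma\Phi_\sigma=\phi_\sigma$ give
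$$k_\sigma(x,y):=\frac{\phi_\sigma(x,y)}{\phi(x)\phi(y)}=\sum_{m\ge0}\sigma^mH_m(x)H_m(y),$$
$$\Gamma_\sigma(x,y):=\frac{\Phi_\sigma(x,y)-\Phi(x)\Phi(y)}{\phi(x)\phi(y)}=\int_0^\sigma k_t(x,y)\,dt .$$

Put $\partial^*=x-\partial$ and $J=\partial\partial^*=1+x\partial-\partial^2$, so that $JH_m=(m+1)H_m$. On $k_\sigma$ and $\Gamma_\sigma$, a polynomial in $J$ has the same effect whether it acts on $x$ or on $y$. Direct calculation gives
$$J\Gamma_\sigma=\sigma k_\sigma,\qquad \partial_x^rk_\sigma=\sigma^r(\partial_y^*)^rk_\sigma=\sigma^rq_r(x,y)\,k_\sigma.\tag{A1}$$
Here $q_0=1$ and $q_{r+1}=(y-\sigma x)q_r/(1-\sigma^2)-\partial_yq_r$. Thus $q_r$ has total degree $r$ and bounded coefficients, and its $y^r$ coefficient is $(1-\sigma^2)^{-r}$.

Fix a grid $\mathcal T$ of $9K^2$ equally spaced points in $[-1/2,1/2]$. A *grid operator* is an expression $E=\sum_rE_r(x)\partial^r$ whose coefficients are functions on $\mathcal T$. It maps smooth functions to functions on $\mathcal T$. A *polynomial operator* has polynomial coefficients, and defines a grid operator by restriction. Either kind is *graded* if its $r$th coefficient is $O(h^{r+2})$ for every $r$. All polynomials below have bounded degree, and their size is the largest absolute coefficient. For a pair of genes $(j,l)$, operators indexed by $j$ act on $x$ and those indexed by $l$ act on $y$.

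### A.2. Noise as a Grid Operator

**Lemma A1.** *For each gene there are graded grid operators $E_j,E'_j$ of order at most $K$ such that, with $A_j=1-E_jJ$ and $A'_j=1-E'_jJ$, all pairs $j\ne l$ satisfy*
$$A'_jA'_l\Gamma_{\sigma'_{jl}}-A_jA_l\Gamma_{\sigma_{jl}}=O(\varepsilon_*)\quad\text{on }\mathcal T^2.\tag{A2}$$

**Proof.** Consider the first model. For $\tau\in\mathcal T$, choose a cut $\chi_{j\tau}(y)=I\{y<t\}+\theta I\{y=t\}$, with $0\le\theta\le1$, such that $\mathbb E\chi_{j\tau}(Y_j)=\Phi(\tau)$. Put $W=f_j(Y_j)$ and $w=f_j(t)$. Then
$$I\{W<w\}\le\chi_{j\tau}(Y_j)\le I\{W\le w\}.$$
By (1), $P(W\le z)=\Phi(z)+O(h)$ for $|z|\le3/4$. Hence $w=\tau+O(h)$. Applying (1) again, the function $e(x)=\mathbb E\{\chi_{j\tau}(Y_j)\mid X_j=x\}-I\{x\le\tau\}$ satisfies
$$|e(x)|\le C\exp(-|[x]-\tau|/h),\qquad\int e\phi=0 .$$

For $0\le r\le K$, define
$$E_{jr}(\tau)=\frac1{\phi(\tau)}\int_{-1}^1e(x)\phi(x)\frac{(x-\tau)^{r+1}}{(r+1)!}\,dx=O(h^{r+2}).$$
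If $F$ and its derivatives are bounded on $[-1,1]$, Taylor's theorem gives
$$\int_{-1}^1eF\phi=\phi(\tau)(E_jF')(\tau)+O(h^K).$$
The constant term of the expansion contributes only $O(e^{-1/(2h)})$, because $\int e\phi=0$.

Let $\tilde e$ be the corresponding function for gene $l$ and $\tau'\in\mathcal T$. By conditional independence, $\mathbb E\chi_{j\tau}(Y_j)\chi_{l\tau'}(Y_l)$ equals
$$\begin{aligned}\Phi_\sigma(\tau,\tau')&+\int e(x)P(X_l\le\tau'\mid X_j=x)\phi(x)\,dx\\&+\int\tilde e(y)P(X_j\le\tau\mid X_l=y)\phi(y)\,dy+\iint e(x)\tilde e(y)\phi_\sigma(x,y)\,dx\,dy,\end{aligned}$$
where $\sigma=\sigma_{jl}$. Restricting each variable to $[-1,1]$ costs $O(e^{-1/(2h)})$. We have
$$\partial_xP(X_l\le y\mid X_j=x)=-\sigma\phi(y)k_\sigma,\qquad \partial_x\partial_yk_\sigma=\sigma Jk_\sigma .$$
Therefore, at $(\tau,\tau')$,
$$\frac{\mathbb E\chi_{j\tau}\chi_{l\tau'}-\Phi(\tau)\Phi(\tau')}{\phi(\tau)\phi(\tau')}=\Gamma_\sigma-\sigma(E_j+E_l-E_jE_lJ)k_\sigma+O(h^K).$$
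By (A1), the right side is $A_jA_l\Gamma_\sigma+O(h^K)$. The same argument applies to the second model, with cuts $\chi'$ and expectation $\mathbb E'$.

A product of two cuts is a convex combination of indicators of lower quadrants. Its expectations in the two models thus differ by at most $\varepsilon$. Also $\chi_{j\tau}-\chi'_{j\tau}$ has constant sign, so
$$\mathbb E'|\chi_{j\tau}-\chi'_{j\tau}|=|\mathbb E'\chi_{j\tau}-\Phi(\tau)|\le\varepsilon.$$
It follows that $|\mathbb E\chi_{j\tau}\chi_{l\tau'}-\mathbb E'\chi'_{j\tau}\chi'_{l\tau'}|\le3\varepsilon$, which proves (A2). ∎

### A.3. Comparing the Two Operators of One Gene

Let $E$ be a graded grid operator and $D$ a graded polynomial operator, both of order at most $K$. By the Leibniz rule, each term of $EJD$ arising from $E_r\partial^r$ and $D_{r'}\partial^{r'}$ has
$$\text{size }O(h^{r+2}\|D_{r'}\|)\quad\text{and order between }r'\text{ and }r+r'+2.\tag{A3}$$
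In particular, $EJD$ is graded, and its terms of order above $K$ are $O(h^K)$.

For each gene we construct polynomial operators $D_j$ in stages $m=0,\dots,K$, starting from $D_j=0$. At each stage, let $R_j$ consist of the terms of order at most $K$ in
$$E'_j-E_j-D_j+E_jJD_j ,$$
and put $T_j=1-D_jJ$. For $m<K$, let $S_{jr}$ be the least-squares fit to $R_{jr}$ on $\mathcal T$ by a polynomial of degree at most $6K(m+1)$. The next stage replaces $D_j$ by $D_j+S_j$, where $S_j=\sum_{r\le K}S_{jr}\partial^r$.

By induction and (A3), $D_j$, $R_j$ and $S_j$ are graded. At stage $m$ the coefficients of $D_j$ have degree at most $6Km$, and
$$A'_j=A_jT_j-R_jJ+O(h^K)\tag{A4}$$
coefficientwise. This construction involves gene $j$ only.

### A.4. The Remainders Contract

Fix $j\ne l$ and write $\sigma=\sigma_{jl}$, $\sigma'=\sigma'_{jl}$. On $\mathcal T^2$ we have $A_jA_l\Gamma_\sigma=\Gamma_\sigma+O(h^2|\sigma|)$, and likewise for the second model. Since $\partial_\sigma\Gamma_\sigma=k_\sigma$ is bounded below there, (A2) gives
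$$|\sigma'-\sigma|=O(\varepsilon_*+h^2|\sigma|).$$
We can therefore choose $\sigma''=\sigma(1+t)$ between $\sigma$ and $\sigma'$ with $t=O(h^2)$ and $\sigma''-\sigma'=O(\varepsilon_*)$.

Let $\Gamma^*$ be the Taylor polynomial of order $K$ of $\Gamma_{\sigma(1+t)}$ in $t$. By the Hermite expansion,
$$\Gamma^*=\sum_{i=0}^K\binom Ji t^i\,\Gamma_\sigma=\Gamma_\sigma+\sigma Q(J)k_\sigma,$$
where the polynomial $Q$ has degree at most $K-1$ and size $O(h^2)$. Smoothness of $\Gamma$ and (A2) give
$$A'_jA'_l\Gamma^*-A_jA_l\Gamma_\sigma=O(\varepsilon_*)\quad\text{on }\mathcal T^2.\tag{A5}$$

At stage $m$, (A1) yields the exact identity on $\mathbb R^2$
$$\begin{aligned}T_jT_l\Gamma^*-\Gamma_\sigma&=\sigma Q(J)k_\sigma-\sigma(D_j+D_l-D_jD_lJ)\{1+JQ(J)\}k_\sigma\\&=:P(x,y)\,k_\sigma,\end{aligned}\tag{A6}$$
where $P$ is a polynomial. On polynomial multiples of $k_\sigma$, a derivative raises the degree by at most one and $J$ by at most two. Hence the degree of $P$ in each variable is at most
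$$6Km+4K+2\le N:=6Km+5K<9K^2 .$$

Define the weighted size
$$\|R\|_\sigma=\max_{r\le K}\max_{x\in\mathcal T}|\sigma|^{r+1}|R_r(x)|,$$
and let $\varrho_m=\|R_j\|_\sigma+\|R_l\|_\sigma$ at stage $m$. The weights make the next lemma uniform as $\sigma\to0$.

**Lemma A2.** *At stage $m$, $\|P\|=O(\varepsilon_*+\varrho_m)$. If $m<K$, then $\varrho_{m+1}=O(\varepsilon_*+h^2\varrho_m)$.*

**Proof.** By (A4), on $\mathcal T^2$,
$$A'_jA'_l\Gamma^*=A_jA_lT_jT_l\Gamma^*-R_jJA'_l\Gamma^*-A_jT_jR_lJ\Gamma^*+O(h^K).$$
The second term can be written as $\sigma A'_l\{1+J_yQ(J_y)\}R_jk_\sigma$. By (A1), for fixed $x\in\mathcal T$, the function $\sigma R_jk_\sigma$ and its $y$-derivatives of bounded order are $O(\|R_j\|_\sigma)$ on $[-1,1]$. This term is therefore $\sigma R_jk_\sigma+O(h^2\varrho_m)$. Similarly, the third term is $\sigma R_lk_\sigma+O(h^2\varrho_m)$. Combining this with (A5) and (A6),
$$A_jA_l(Pk_\sigma)=\sigma R_jk_\sigma+\sigma R_lk_\sigma+O(\varepsilon_*+h^2\varrho_m)\quad\text{on }\mathcal T^2.\tag{A7}$$

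The left side of (A7) is $Pk_\sigma+O(h^2\|P\|)$. Since $N<|\mathcal T|$, we have $\max_{\mathcal T^2}|Pk_\sigma|\ge c\|P\|$. This proves the first claim.

Put $\eta=\varepsilon_*+h^2\varrho_m$. Substituting the first claim into (A7) and dividing by $k_\sigma$, we obtain on $\mathcal T^2$
$$\sum_{r\le K}\sigma^{r+1}R_{jr}(x)q_r(x,y)=P(x,y)-\sum_{r\le K}\sigma^{r+1}R_{lr}(y)q_r(y,x)+O(\eta).\tag{A8}$$
Say that a function on $\mathcal T$ is *near degree $i$* if it is within $O(\eta)$ of a polynomial of degree at most $i$. For each $y\in\mathcal T$, the right side of (A8) is near degree $N$ as a function of $x$. The left side is a polynomial of degree at most $K$ in $y$. By Lagrange interpolation at $K+1$ grid points, each of its $y$-coefficients is near degree $N$.

The coefficient of $y^r$ is
$$(1-\sigma^2)^{-r}\sigma^{r+1}R_{jr}(x)+\sum_{r'>r}\sigma^{r'+1}R_{jr'}(x)\,q_{r',r}(x),$$
where $q_{r',r}$ is a bounded polynomial of degree at most $r'-r$. Descending induction on $r$ shows that $\sigma^{r+1}R_{jr}$ is near degree $N+K-r$, and $N+K-r\le6K(m+1)$. Least squares is a bounded linear projection, so $\|R_j-S_j\|_\sigma=O(\eta)$.

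The next remainder is $R_j-S_j$ plus the terms of order at most $K$ in $E_jJS_j$. By (A3), the terms arising from $S_{jr}$ have order at least $r$ and size $O(h^2\max_{\mathcal T}|R_{jr}|)$. Since $|\sigma|\le1$, their weighted size is $O(h^2\varrho_m)$. The same argument applies to gene $l$. ∎

Since $\varrho_0=O(h^2)$, Lemma A2 gives $\varrho_K=O(\varepsilon_*)$. Thus $\|P\|=O(\varepsilon_*)$ at the last stage.

### A.5. The Attenuation Factors

Let $\mathbf T_j$ be the matrix of the last-stage operator $T_j$ in the basis $(H_m)_{m\ge0}$. Multiplication by $x$ and differentiation each shift the Hermite index by at most one. Hence $\mathbf T_j$ has bounded bandwidth, and $\mathbf T_j=I+O(h^2)$ on any bounded range of indices.

The Hermite coefficient matrices $\Lambda^*$ of $\Gamma^*$ and $\Lambda$ of $\Gamma_\sigma$ are diagonal, with $\Lambda^*_{00}=\sigma''$ and $\Lambda_{00}=\sigma$. Identity (A6) holds on the whole plane, so we may take its Hermite coefficients. On any range of indices bounded in terms of $K$,
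$$\mathbf T_j\Lambda^*\mathbf T_l^{\mathsf T}=\Lambda+O(\varepsilon_*).\tag{A9}$$

Let $\mathbf e_0$ be the coordinate vector of $H_0$, and put
$$z_l=\sum_{i=0}^K(I-\mathbf T_l^{\mathsf T})^i\mathbf e_0 .$$
This vector has bounded support and satisfies $\mathbf T_l^{\mathsf T}z_l=\mathbf e_0+O(h^K)$. Define $\beta_j=(\mathbf T_j)_{00}$ and $\gamma_j=(z_j)_0$. Both equal $1+O(h^2)$, and both depend on gene $j$ only.

Multiply (A9) by $\mathbf e_0^{\mathsf T}$ on the left and by $z_l$ on the right. This gives $\beta_j\sigma''=\gamma_l\sigma+O(\varepsilon_*)$. The transpose of (A9) gives the same relation with $j$ and $l$ exchanged. Therefore
$$\sigma'=\frac{\gamma_l}{\beta_j}\sigma+O(\varepsilon_*)\qquad\text{and}\qquad\sigma'=\frac{\gamma_j}{\beta_l}\sigma+O(\varepsilon_*).$$
Set $a_j=\sqrt{\gamma_j/\beta_j}=1+O(h^2)$. The product $a_ja_l$ is the geometric mean of the two multipliers, so it lies between them. Hence $\sigma'=a_ja_l\sigma+O(\varepsilon_*)$ for every pair, which is (2). ∎

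## Appendix B. Proof of Theorem 2

Work on the event that both true models fit. The true pair then belongs to the collection, so no true null hypothesis is rejected. This proves (a).

For (b), put $\varepsilon_*=\varepsilon_n+h^K$ and take any pair in the collection, with differential matrix $\Delta'$. It suffices to show
$$\|\Delta'-\Delta\|_\infty=O(\varepsilon_*+h^2\|\Delta\|_\infty).\tag{B1}$$
Constants now depend on $K$, $M$ and $\kappa$, and matrix error terms are entrywise. We repeatedly use $\|ABC\|_\infty\le\|A\|_{\rm row}\|B\|_\infty\|C^{\mathsf T}\|_{\rm row}$.

Consider one class, with true matrix $\Sigma$ and fitted matrix $\Sigma'$. The row-sum bound gives $\lambda_{\min}\ge1/M$, so Theorem 1 applies with $b=1-1/M$. With $A={\rm diag}(a_j)$ and $V=A^{-2}-I=O(h^2)$, it gives
$$\Sigma'=A(\Sigma+V)A+O(\varepsilon_*).$$
For small $h$, the matrix $A(\Sigma+V)A$ is a correlation matrix, and a Neumann series shows that its inverse has bounded row sums. The two inverses therefore differ by $O(\varepsilon_*)$. Their diagonal entries are at least one, so the partial correlations also differ by $O(\varepsilon_*)$.

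Let $\Theta_1,\Theta_2$ be the true precision matrices rescaled to unit diagonal. Then $\|\Theta_k\|_{\rm row}\le M$ and $\|\Theta_1-\Theta_2\|_\infty=\|\Delta\|_\infty$. Let $\Psi(\Theta,u)$ denote the partial correlations of the covariance matrix $\Theta^{-1}+U$. Partial correlations are invariant under rescaling, so there are $u_1,u_2=O(h^2)$ with
$$\Delta'=\Psi(\Theta_1,u_1)-\Psi(\Theta_2,u_2)+O(\varepsilon_*).$$

We have
$$\Psi(\Theta,u)_{il}=-\frac{\theta_{il}+B_{il}}{\sqrt{(1+B_{ii})(1+B_{ll})}},\qquad B=B(\Theta,u)=\sum_{m\ge1}(-1)^m\Theta(U\Theta)^m .$$
For $u,\tilde u=O(h^2)$, we have $B=O(h^2)$. Telescoping each term of the series gives
$$B(\Theta,u)-B(\Theta,\tilde u)=-\Theta(U-\tilde U)\Theta+O(h^2\|u-\tilde u\|_\infty),$$
$$B(\Theta_1,u)-B(\Theta_2,u)=O(h^2\|\Delta\|_\infty).$$
The quantity $\Psi_{il}+\theta_{il}$ is a smooth function of $(\theta_{il},B_{il},B_{ii},B_{ll})$ that vanishes when $B=0$. Consequently,
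$$\Psi(\Theta_2,u_2)-\Psi(\Theta_2,0)=\Psi(\Theta_1,u_2)-\Psi(\Theta_1,0)+O(h^2\|\Delta\|_\infty).$$

The function $\Psi(\Theta_1,\cdot)$ does not depend on the coordinates of isolated genes. Let $z$ be $u_1-u_2$ with those coordinates set to zero. Then
$$\begin{aligned}\Delta'-\Delta&=\Psi(\Theta_1,u_1)-\Psi(\Theta_1,u_2)+O(\varepsilon_*+h^2\|\Delta\|_\infty)\\&=\mathcal L(z)+O(h^2\|z\|_\infty+\varepsilon_*+h^2\|\Delta\|_\infty).\end{aligned}$$
The left side vanishes outside the union of the two differential networks, which has maximum degree at most $2d$. For small $h$, Condition 1 gives $\|z\|_\infty=O(\varepsilon_*+h^2\|\Delta\|_\infty)$. Since $\mathcal L(z)=O(\|z\|_\infty)$, (B1) follows. ∎

## Appendix C. Proofs for Read Counts

### C.1. Resolution of Model (5)

Let $\psi(\lambda)=\inf\{x\in[-1,1]:g(x)\ge\lambda\}$, with $\inf\emptyset=1$. This function is nondecreasing and $L$-Lipschitz, and $\psi(g(x))=[x]$. Take $f(y)=\psi(y/s)$.

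For $x\le1$ and $u\le2$, Bernstein's inequality for the Poisson law gives
$$P(|f(Y)-[x]|\ge u\mid X=x)\le P(|Y/s-g(x)|\ge u/L\mid X=x)\le2e^{-c_Lsu^2}.$$
For $x>1$, stochastic monotonicity bounds the probability by its value at $x=1$. For $u>2$ it is zero. Since $\min(1,2e^{-z^2})\le2e^{-z\sqrt{\log2}}$ for $z\ge0$, condition (1) holds with $h=C_L/\sqrt s$. ∎

### C.2. Proof of Theorem 3

The matrix $\tilde\Sigma$ is a rescaling of $\Sigma+v\mathbf e_j\mathbf e_j^{\mathsf T}$. Put $w=v\omega_{jj}/(1+v\omega_{jj})\ge v/2$. The Sherman–Morrison formula gives
$$\tilde\rho_{jl}=\rho_{jl}\sqrt{\frac{1-w}{1-w\rho_{jl}^2}} .$$
The square root is at most $1-w(1-\rho_{jl}^2)/2$, which proves (6).

For the second claim we use a rapidly oscillating perturbation, as in the deconvolution lower bounds of Fan (1991) [16]. Here the oscillation is chosen to imitate independent Gaussian noise.

**The margins.** Let $K=\lceil6/\delta\rceil$. There is a density on a bounded interval, bounded below there by a positive constant, whose first $K$ moments are those of $N(0,1)$. To obtain it, restrict $\phi$ to $[-T,T]$ and add on $[-1,1]$ the polynomial of degree $K$ that restores the moments of orders $0,\dots,K$. This polynomial tends to zero as $T\to\infty$. The quantile function $q$ of the resulting density has a finite Lipschitz constant $C_K$.

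Let $\Lambda$ be a triangle wave from $0$ to $1$ and back, with period $\ell=4C_K\sqrt v$. Put $u(x)=\sqrt v\,q(\Lambda(x))$. Then $u$ is $\tfrac12$-Lipschitz, and $|u|\le1$ for large $n$. With $g_0(x)=1/(1+e^{-x})$, give gene $j$ the margin
$$g_0(x+u(x))\ \text{ under }\Sigma,\qquad g_0(\sqrt{1+v}\,x)\ \text{ under }\tilde\Sigma .$$
Both belong to $\mathcal G(20)$, because $g_0'(2)>1/10$. Give all other genes the margin $g_0$.

The second model can be realized from $X\sim N(0,\Sigma)$ by giving gene $j$ the intensity $sg_0(X_j+\sqrt v\zeta)$, with an independent $\zeta\sim N(0,1)$. It therefore suffices to compare the two laws of $Y_j$ given $X_{-j}$. The conditional density $\pi$ of $X_j$ is normal, with variance $1/\omega_{jj}\ge1/M$. Let $U$ be an independent copy of $u(\theta)$, with $\theta$ uniform on $[0,\ell]$.

**Replacing $u(X_j)$ by $U$.** For real $a$ and an integer $y\ge0$, put
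$$G_{y,a}(x)=\pi(x)\,e^{-sg_0(x+a)}\{sg_0(x+a)\}^y/y! .$$
With $\nu=2\pi/\ell$, Poisson summation gives
$$\int G_{y,u(x)}(x)\,dx=\frac1\ell\int_0^\ell\sum_{m\in\mathbb Z}\hat G_{y,u(\theta)}(m\nu)\,e^{im\nu\theta}\,d\theta,$$
where $\hat G(\xi)=\int G(x)e^{-i\xi x}dx$. The left side is the probability of $y$ in the first model. The term $m=0$ is its probability under the intensity $sg_0(X_j+U)$.

For $|\eta|\le1$ we have $|g_0(x+i\eta)|\le1$ and $|\arg g_0(x+i\eta)|\le|\eta|$. Thus $|g_0|-{\rm Re}\,g_0\le\eta^2/2$ at these points, and
$$\sum_y\int|G_{y,a}(x+i\eta)|\,dx\le e^{(s+M)\eta^2/2}.$$
Shifting the contour yields $\sum_y|\hat G_{y,a}(m\nu)|\le e^{(s+M)\eta^2/2-|m|\nu\eta}$ for $0<\eta\le1$.

Take $\eta=\sqrt{\log n/s}$. If $c$ is small enough, then $\nu\ge4\sqrt{s\log n}$. The terms $m\ne0$ then contribute $O(n^{-3})$ in total variation.

**Replacing $U$ by $\sqrt v\zeta$.** These variables have the same first $K$ moments. Taylor's theorem for translates of the density $\pi$ in $L^1$ bounds the total variation distance between $X_j+U$ and $X_j+\sqrt v\zeta$, given $X_{-j}$, by $O(v^{(K+1)/2})=O(n^{-3})$.

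The two laws of one subject thus differ by $O(n^{-3})$. The laws of $n$ subjects differ by $O(n^{-2})$, which is at most $1/n$ for large $n$. ∎
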